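# Untied Kronecker Rotations: Rounding Large Language Models at the Determinant Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a linear layer can be rounded after a fast random rotation. Chee, Cai, Kuleshov and De Sa showed that the best linear-feedback rounding has average loss $\frac1{12}\operatorname{tr}D$ and worst-case loss $\frac14\operatorname{tr}D$ per row, where $D$ holds the LDL pivots of the $n\times n$ Hessian. We replace the arithmetic mean of the pivots by their geometric mean, with the same constants. Two changes are needed: (1) rounding to the closest grid point, and (2) drawing independently the blocks that a Kronecker rotation repeats. The rotation remains independent of the data and costs the same arithmetic, and a variant runs in near-linear time. The constants are asymptotically sharp and hold for all damped Hessians and all power-law spectra. Up to an absolute factor, the bound holds for condition numbers as large as $\exp(n^{1/6})$ and matches a lower bound for every rounding method. We also prove a version for $b$-bit grids. We do not give a polynomial-time rounding algorithm.

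## 1 Introduction

The weights of a large language model are usually quantized once and then used many times. The stored format must be cheap to multiply by, while the search for its entries takes place offline. It is therefore useful to know how much of the quantization error is forced by the format, and how much is due to the search.

QuIP [1] rotates the weights by a Kronecker product of random orthogonal matrices, then rounds them with LDLQ. Its main theorem shows that LDLQ is optimal among methods with linear feedback, with loss proportional to $\operatorname{tr}D$. For arbitrary methods, a volume argument gives only a lower bound proportional to $n(\det D)^{1/n}$. These two quantities can differ by a power of $n$.

We show that the smaller one is attained after a fast rotation. Incoherence, the property used in [1], is not enough for this: it can leave arithmetic structure that defeats every rounding method. We use a rotation with two factors. The outer factor gives every block of coordinates an equal share of $\log\det H$. The inner factor rotates the blocks independently, after which each block performs at least as well as a random code.

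**Contributions.** (1) We determine the optimal loss over all rounding methods after this rotation, up to an absolute constant. (2) For spectra whose logarithm has bounded variance, we obtain the sharp constants $1/12$ and $1/4$. (3) We show that a perfectly incoherent Hessian can violate these bounds by any factor. (4) We give a finite-grid bound for every $b\ge1$.

## 2 Related Work

**Adaptive rounding.** LDLQ is equivalent to OPTQ [1, 2] and to Babai's nearest-plane algorithm [3]. Li [4] found its limiting loss after a dense Haar rotation, answering a question of Ordentlich and Polyanskiy [5]. At condition number $\kappa$, that loss can exceed the determinant bound by a factor of order $\kappa/\log^2\kappa$.

**Formats adapted to the Hessian.** WaterSIC [6] efficiently attains $\frac n{12}(\det H)^{1/n}$ at high rate, by giving each column a step size computed from $H$. A rotation computed from $H$ also attains the determinant bound (Keung et al., as reported in [4]). We reach this value with one step size and a rotation that does not depend on $H$.

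**Universal codebooks.** Harbuzova, Ordentlich and Polyanskiy [7] showed that an unstructured random codebook is within $0.11$ bit of the optimum for Gaussian weights. The curve in our finite-grid theorem is theirs, evaluated at the effective rate of the scalar grid.

**Fast transforms.** Randomized Hadamard matrices are used in QuIP# [8]. Products of permuted block-diagonal matrices, such as our rotation, are known as Monarch matrices [9].

**Proof techniques.** Lemma 4 adapts Neeman's semigroup proof of multidimensional noise stability [10]. His theorem assumes nonnegative correlations, which we avoid through Talagrand's positivity principle [11]. Theorem 6 combines a Lindeberg replacement with the second-moment proof of the multivariate covering lemma [12]. Lemma 7 uses the heat-flow argument of Otto and Villani [13]. Dadush and Regev [14] also bound covering radii through Gaussian smoothing.

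## 3 Rounding at the Determinant Bound: Rounding Step

The proxy loss of an approximation $\hat W$ to $W\in\mathbb R^{m\times n}$ is $\operatorname{tr}((\hat W-W)H(\hat W-W)^T)$. For a method $\mathcal A$ that rounds to the integers, let $\mathcal L_{\rm worst}(\mathcal A,H)$ be the supremum of its expected loss over $W$. Let $\mathcal L_{\rm avg}(\mathcal A,H)$ be its expected loss for $W$ uniform on $[0,1]^{m\times n}$. By [1, Theorem 1], the best values under linear feedback are
$$\mathcal L_{\rm worst}(\mathsf{LDLQ},H)=\tfrac m4\operatorname{tr}D,\qquad \mathcal L_{\rm avg}(\mathsf{LDLQ},H)=\tfrac m{12}\operatorname{tr}D. \tag{1}$$
Write $\|x\|_H^2=x^THx$, and let $\mathsf{Opt}$ round each row to a closest integer point in this norm.

### 3.1 Optimality Over All Rounding Methods

Let $n=pq$. An **untied Kronecker rotation** is
$$V=(F\otimes I_q)\,O,\qquad O=\operatorname{diag}(O_1,\dots,O_p).$$
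The $O_j$ are independent Haar orthogonal $q\times q$ matrices. The independent $p\times p$ matrix $F$ is either Haar orthogonal, or a normalized Sylvester–Hadamard matrix with random row signs. The layer is processed by $W\leftarrow WV$ and $H\leftarrow V^THV$.

Taking $F$ Haar and all $O_j$ equal would give the rotation of [1]. With equal or independent blocks, a matrix-vector product costs $O(n(p+q))$ operations. With Hadamard $F$ it costs $O(n(q+\log p))$.

All limits below are taken as $\min(p,q)\to\infty$. They are uniform over the inputs once the named constants are fixed.

**Theorem 1.** *Let $H\succ0$ have eigenvalues $\lambda_i$, geometric mean $\bar\lambda=(\det H)^{1/n}$, and condition number $\kappa$ with $\log\kappa\le\min(p,q)^{1/3}$. The following hold with probability $1-o(1)$ over $V$.*

*(a) For an absolute constant $C$,*
$$\frac{mn\bar\lambda}{2\pi e}\le\mathcal L_{\rm avg}(\mathsf{Opt},V^THV)\le\mathcal L_{\rm worst}(\mathsf{Opt},V^THV)\le Cmn\bar\lambda .$$

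*(b) If also $\frac1n\sum_i\log^2(\lambda_i/\bar\lambda)\le\Lambda$ for a fixed $\Lambda$, then*
$$\mathcal L_{\rm worst}(\mathsf{Opt},V^THV)\le(1+o(1))\frac m4\,n\bar\lambda,\qquad 
\mathcal L_{\rm avg}(\mathsf{Opt},V^THV)\le(1+o(1))\frac m{12}\,n\bar\lambda .$$

**Remarks.** In every orthonormal basis $\det D=\det H$, so $n\bar\lambda\le\operatorname{tr}D$. Part (b) is thus (1) with the geometric mean of the pivots in place of their arithmetic mean. Neither constant can be lowered, since both are attained at $H=I$. The average-case bound is within a factor $2\pi e/12<1.43$ of the lower bound for every rotation and every method.

Polynomial condition numbers require only $q=O(\log^3n)$, so the rotation can run in time $O(n\log^3n)$. QuIP damps its Hessian by adding $\alpha\frac{\operatorname{tr}H}{n}I$. For fixed $\alpha>0$, the result has $\kappa\le1+n/\alpha$ and satisfies (b) with $\Lambda=1+\log^2(1+1/\alpha)$, whatever its outliers.

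Part (b) also covers $\lambda_i=i^{-a}$, where it gives loss $O(n^{1-a})$ per row. The last pivot of $V^THV$ is a diagonal entry, and it alone has expectation $\operatorname{tr}H/n\ge1/n$. For $a>2$, our bound is therefore smaller than the expected value of (1) by a factor of order at least $n^{a-2}$.

### 3.2 Incoherence Alone Does Not Give the Bound

A Hessian is $\mu$-incoherent [1] if it has an orthonormal eigenbasis with entries bounded by $\mu/\sqrt n$.

**Proposition 2.** *For every $t\ge1$ and every power of two $n\ge2$, there is a $1$-incoherent $H$ with $\det H=1$ on which every method has $\mathcal L_{\rm avg}\ge tmn/48$. Moreover, the upper bounds of Theorem 1 fail for Hadamard $F$ if the blocks $O_j$ are taken equal.*

## 4 Rounding at the Determinant Bound: Rotation Step

We now describe what each factor of $V$ contributes. Proofs are in the appendix.

### 4.1 The Outer Factor Balances the Blocks

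For an $n\times n$ matrix $L$ with $q\times q$ blocks $L_{jl}$, put $\tau_j(L)=q^{-1}\operatorname{tr}L_{jj}$ and $\tau(L)=n^{-1}\operatorname{tr}L$. Write $\tilde L=(F\otimes I)^TL(F\otimes I)$.

**Lemma 3.** *For symmetric $L$, with probability $1-O(1/p)$,*
$$\max_j|\tau_j(\tilde L)-\tau(L)|\le C\|L\|\,p^{-1/2}\log p .$$

We apply this mainly to $L=\log H$.

### 4.2 Rotating One Block

Let $\gamma$ denote standard Gaussian measure and $\sigma$ the uniform probability measure on a sphere. For a finite family $A$ of nonzero vectors, put
$$\rho(A)=\mathbf E\max_{a\in A}\langle u,a\rangle/|a|,$$
where $u$ is a uniform unit vector.

**Lemma 4.** *Fix $M,\epsilon>0$. Let $(b_a)_{a\in A}$ be unit vectors in $\mathbb R^N$, and let $w=\mathbf E\max_a\langle g,b_a\rangle$ for standard Gaussian $g$. Suppose that $|A|\le e^{Mw^2}$ and that the sets $K_a\subset\mathbb R^d$ satisfy $\gamma(K_a)\ge e^{-(1-\epsilon)w^2/2}$. If $G$ is a standard Gaussian $d\times N$ matrix, then $\min_a\operatorname{dist}(Gb_a,K_a)=o(w)$ in probability as $w\to\infty$.*

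**Lemma 5.** *Fix $M>1$ and $0<Q<Q^*<1$. Let $A,K\subset\sqrt q\,S^{q-1}$ satisfy $|A|\le M^q$, $\rho(A)^2\ge1-Q$ and $\sigma(K)\ge(Q^*)^{q/2}$. Then $\mathbf E\operatorname{dist}(O_1A,K)=o(\sqrt q)$.*

Thus one rotated block approximately reaches the sets that a random code with $Q^{-q/2}$ words would reach.

### 4.3 Rotating All Blocks Independently

Rounding one block after another would recover an arithmetic mean of block pivots. The next theorem selects all blocks jointly. It replaces a dense rotation by $p$ small ones, at the price of two trace conditions.

**Theorem 6.** *Fix $M>1$ and $0<Q<Q'<1$. For $j\le p$, let $A_j\subset\sqrt q\,S^{q-1}$ satisfy $|A_j|\le M^q$ and $\rho(A_j)^2\ge1-Q$. Let $\nu=\mathcal N(c,\Sigma)$ on $\mathbb R^n$, where $M^{-1}I\preceq\Sigma\preceq I$ and $c$ has blocks $c_j$. Assume*
$$\min_j\tau_j(\log\Sigma)\ge\log Q',\qquad \frac1p\sum_j\Big|\tau_j(\Sigma)+\frac{|c_j|^2}q-1\Big|=o(1). \tag{2}$$
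*Then every closed set $K$ with $\nu(K)\ge1/2$ satisfies*
$$\mathbf E\operatorname{dist}(O_1A_1\times\dots\times O_pA_p,\ K)^2=o(n).$$

## 5 Extensions and Further Analyses

### 5.1 Hessians With Outlying Eigenvalues

A Euclidean error of $o(\sqrt n)$ is harmless only when the spectrum is bounded. To allow outliers, we show that it suffices to round an exponentially small fraction of the inputs well, provided the exponent is small. Put
$$d_V(w)=\min_{z\in\mathbb Z^n}\|V(z-w)\|_H,\qquad \bar d_V^{\,2}=\int_{[0,1]^n}d_V(w)^2\,dw .$$

**Lemma 7.** *There are absolute constants $C,\eta_0>0$ with the following property. Let $\det H=1$ and $\log\kappa\le\min(p,q)^{1/3}$. With probability $1-o(1)$, we have $\bar d_V\le C\sqrt n$ and, for all $r>0$ and $0<\eta<\eta_0$,*
$$\operatorname{vol}\{w\in[0,1]^n:d_V(w)\le r\}\ge e^{-\eta n}\quad\Longrightarrow\quad\bar d_V\le r+C\eta^{1/16}\sqrt n .$$

### 5.2 A Bound for $b$-Bit Grids

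Let $\mathcal G_b=\{\pm1,\pm3,\dots,\pm(2^b-1)\}$. Its error on a standard Gaussian scalar $g$ is
$$\varepsilon_b=\min_{s>0}\mathbf E\operatorname{dist}(g,s\mathcal G_b)^2 .$$
For example, $\varepsilon_1=1-2/\pi$ and $\varepsilon_2\approx0.119$.

**Theorem 8.** *Fix $b\ge1$, and let $V$ be a product of two independent untied Kronecker rotations. For nonzero $H\succeq0$, define $T>0$ by $\det(I+TH)=\varepsilon_b^{-n}$. For every $W$, the best approximation $\hat W=\operatorname{diag}(s)ZV^T$, with $s\in\mathbb R^m$ and $Z\in\mathcal G_b^{m\times n}$, satisfies*
$$\mathbf E\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big)\le\operatorname{tr}\big(WH(I+TH)^{-1}W^T\big)+o(1)\,\|H\|\,\|W\|_F^2 .$$

**Remarks.** The main term is at most $\|W\|_F^2/T$. For $0<r\le1$, use $\log(1+x)\le r^{-1}\log(1+x^r)$ and Jensen's inequality to get
$$\frac1T\le\frac{\varepsilon_b}{(1-\varepsilon_b^{\,r})^{1/r}}\Big(\frac{\operatorname{tr}H^r}{n}\Big)^{1/r}.$$
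The finite-grid bound of [1] is $\tilde O(4^{-b}n^{-2}\operatorname{tr}(H^{1/2})^2\|W\|_F^2)$, which corresponds to $r=1/2$. For a projection of rank $\phi n$ with $\phi$ fixed, it gives $\tilde O(4^{-b}\phi^2)\|W\|_F^2$, while Theorem 8 gives $(\varepsilon_b^{1/\phi}+o(1))\|W\|_F^2$. Because of its additive term, Theorem 8 does not supersede that bound when a few eigenvalues dominate $H$.

## 6 Conclusion

After an untied Kronecker rotation, the integer grid has optimal loss of order $n(\det H)^{1/n}$ per row. For damped Hessians, the constants are asymptotically no worse than for $H=I$. The remaining gap to $\operatorname{tr}D$ is caused by the rounding algorithm.

The results are asymptotic, and we report no experiments. Computing $\mathsf{Opt}$ is a closest vector problem, for which the known general algorithms take exponential time. We leave open whether Theorem 1 holds with equal blocks when $F$ is Haar.

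## Appendix: Proofs

### Results Used

**Concentration.** A $1$-Lipschitz function of a standard Gaussian vector has subgaussian tails with an absolute constant. The same holds on any product of spheres $\sqrt q\,S^{q-1}$, $q\ge3$, with the Euclidean metric. The singular values of a standard Gaussian $d\times N$ matrix, $d\le N$, lie within $\sqrt d+o(\sqrt N)$ of $\sqrt N$ with probability $1-o(1)$. By the Hanson–Wright inequality, each column $f$ of $F$ satisfies, for symmetric $S$,
$$\mathbf P\big(|f^TSf-\operatorname{tr}S/p|>t\|S\|_F/p\big)\le Ce^{-t/C}. \tag{3}$$

**Positivity** [11, Theorem 1]. For every $\zeta>0$ there are a constant $C_\zeta$ and, in each dimension, a random function $\xi$ on the unit sphere, with $\mathbf E\xi(b)=0$ and $\mathbf Ee^{\xi(b)}\le C_\zeta$, that has the following property. For every probability measure $\mu$ on the sphere, the probability measure $\mu_\xi\propto e^\xi\mu$ satisfies
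$$\mathbf E\,\mu_\xi^{\otimes2}\{\langle b,b'\rangle\le-\zeta\}\le\zeta .$$
The function in [11] is a mixture of centered Gaussian processes whose variance is bounded in terms of $\zeta$. This gives the two moment conditions.

**Covering radius** [15]. The squared covering radius of a Euclidean lattice is at most three times the mean squared norm over its Voronoi cell. In our notation,
$$\max_wd_V(w)^2\le3\bar d_V^{\,2}. \tag{4}$$

**Principal minors.** For $B\succ0$ and any set $S$ of coordinates,
$$\log\det B_{SS}\ge\operatorname{tr}(\log B)_{SS}. \tag{5}$$
To see this, sum Jensen's inequality $\log(e^TBe)\ge e^T(\log B)e$ over an orthonormal eigenbasis of $B_{SS}$.

### Subsection 3.2 (Incoherence Alone Does Not Give the Bound)

*Proof of Proposition 2.* For $x,y\in\mathbb R^{n/2}$, let
$$\|(x,y)\|_H^2=\frac t2|x+y|^2+\frac1{2t}|x-y|^2 .$$
This form has determinant one and is diagonalized by the Sylvester–Hadamard matrix. If $(x,y)$ is the rounding error of a uniform input, each coordinate of $x+y$ is uniform modulo one. The loss per row is therefore at least $\frac t2\cdot\frac n2\cdot\frac1{12}$.

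With equal blocks and Hadamard $F$, the rotation sends $\operatorname{diag}(tI_{p/2},t^{-1}I_{p/2})\otimes I_q$ to this $H$, for every choice of the signs and of $O_1$. ∎

### Subsection 4.1 (The Outer Factor Balances the Blocks)

*Proof of Lemma 3.* The matrix $S_{jl}=q^{-1}\operatorname{tr}L_{jl}$ is an average of principal submatrices of $L$, so $\|S\|_F\le\sqrt p\,\|L\|$. Also $\operatorname{tr}S/p=\tau(L)$, and $\tau_j(\tilde L)=f_j^TSf_j$ for the $j$th column $f_j$ of $F$. Apply (3) with $t=2C\log p$ and take a union bound. ∎

### Subsection 4.2 (Rotating One Block)

*Proof of Lemma 4.* Let $X=\min_a\operatorname{dist}(Gb_a,K_a)$. Fix $L\ge1$, and put $\eta=\epsilon/16$ and $\beta=M/\eta$. Take $G$, $g$ and $\xi$ independent, where $\xi$ is the positivity perturbation for a constant $\zeta$ chosen below. Define
$$h(s)=\min(\max(s,\eta w),2w),\qquad \Gamma(s)=\int_{\eta w}^sh,\qquad \psi_{a,t}=\log P_t\,e^{-Lw\operatorname{dist}(\cdot,K_a)},$$
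where $P_t$ is the Ornstein–Uhlenbeck semigroup. Then $\psi_{a,t}\le0$ and $|\nabla\psi_{a,t}|\le Lwe^{-t}$. For $t>0$,
$$\partial_t\psi=\Delta\psi-\langle y,\nabla\psi\rangle+|\nabla\psi|^2 .$$
With $s_a=\langle g,b_a\rangle$, set
$$\Phi(t)=\frac1\beta\,\mathbf E\log\Big(e^{\beta\eta w^2}+\sum_a\frac1{|A|}e^{\beta\psi_{a,t}(Gb_a)+\beta\Gamma(s_a)+\xi(b_a)}\Big).$$
Let $\omega_a$ be the $a$th summand divided by the whole argument of the logarithm. Write $v_a=\nabla\psi_{a,t}(Gb_a)$, $h_a=h(s_a)$ and $r_{aa'}=\langle b_a,b_{a'}\rangle$.

*The derivative.* Gaussian integration by parts, in $G$ and in $g$ respectively, gives
$$\mathbf E\,\omega_a\langle Gb_a,v_a\rangle=\mathbf E\,\omega_a\Big[\Delta\psi_{a,t}+\beta|v_a|^2-\beta\sum_{a'}\omega_{a'}r_{aa'}\langle v_a,v_{a'}\rangle\Big],$$
$$\mathbf E\,\omega_a\frac{s_a|v_a|^2}{h_a}=\mathbf E\,\omega_a|v_a|^2\Big[-\frac{h'(s_a)}{h_a^2}+\beta-\beta\sum_{a'}\omega_{a'}r_{aa'}\frac{h_{a'}}{h_a}\Big].$$
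Insert the first identity in $\Phi'=\mathbf E\sum_a\omega_a\partial_t\psi_{a,t}$. Eliminate $\beta|v_a|^2$ with the second, and symmetrize in $a,a'$. Since $h'\ge0$,
$$\Phi'(t)\le\mathbf E\sum_a\omega_a|v_a|^2\Big(1-\frac{s_a}{h_a}\Big)-\frac\beta2\,\mathbf E\sum_{a,a'}\omega_a\omega_{a'}r_{aa'}h_ah_{a'}\Big|\frac{v_a}{h_a}-\frac{v_{a'}}{h_{a'}}\Big|^2 .$$

A term of the first sum is positive only if $s_a<\eta w$. In that case $\Gamma(s_a)\le0$, so $\omega_a\le|A|^{-1}e^{\xi(b_a)-\beta\eta w^2}$. The first expectation is therefore at most $o(1)e^{-2t}$.

For the second sum, apply positivity conditionally on $G$ and $g$. Since $\sum_a\omega_a\le1$, it gives $\mathbf E\sum\omega_a\omega_{a'}\max(-r_{aa'},0)\le2\zeta$. The second term is thus at most $16\beta L^2\eta^{-2}\zeta w^2e^{-2t}$. For $\zeta$ small enough and $w$ large, we obtain
$$\Phi(\infty)\le\Phi(0)+\eta w^2 .$$

*The endpoints.* We have $\psi_{a,\infty}\ge\log\gamma(K_a)$. Keep only the summand that maximizes $s_a$, and use the convexity of $\Gamma$:
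$$\Phi(\infty)\ge-(1-\epsilon)\frac{w^2}2+\Gamma(w)-\frac{Mw^2}\beta\ge\Big(\frac\epsilon2-2\eta\Big)w^2 .$$
At $t=0$, use Jensen's inequality in $\xi$, the bound $\Gamma(s)\le2ws_+$, and the concentration of $\max_as_a$ about $w$:
$$\begin{aligned}\Phi(0)&\le\eta w^2+O(1)+\mathbf E\big[2w(\max_as_a)_+-LwX\big]_+\\&\le\eta w^2+O(1)+3w^2\,\mathbf P(X\le3w/L).\end{aligned}$$
Hence $\mathbf P(X\le3w/L)\ge\epsilon/12-o(1)$. Since $X$ is $1$-Lipschitz in $G$, concentration gives $\mathbf P(X\le4w/L)\to1$. Finally, $L$ was arbitrary. ∎

*Proof of Lemma 5.* We reveal the rows of the rotation in small groups.

*One group.* Consider at most $e^{O(N)}$ unit vectors $b_a\in\mathbb R^N$ with $\rho^2\ge1-Q$. Let $d=\delta N$, and let $K_a\subset\sqrt d\,S^{d-1}$ satisfy $\sigma(K_a)\ge h^{d/2}$. Here $Q$ and $h$ range over compact subsets of $(0,1)$ and $(0,1]$, and $\delta$ is a sufficiently small constant.

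Let $R$ consist of $d$ Haar orthonormal rows. Say that $a$ *survives* if
$$\operatorname{dist}(\sqrt NRb_a,K_a)<2\sqrt{\delta d}.$$
We claim that, with probability $1-o(1)$, the projections of the survivors onto $\ker R$ have a value $\rho'$ of $\rho$ satisfying
$$1-\rho'^2\le Q+\frac{\delta Q}{1-\delta}\log\frac Qh+O(\delta^{3/2}). \tag{6}$$

Deleting a vector changes $\rho$ by at most $2/\sqrt N$, so we may assume $\rho^2=1-Q+o(1)$. Put
$$\varphi(x)=\frac1x-1+\log\frac xh,\qquad \Delta=\delta Q\varphi(Q)+\delta^{3/2},\qquad S=Q+\Delta<1 .$$
Let $u,u'$ be a uniform orthonormal pair. Choose $b_a$ to maximize the inner product with the unit vector proportional to $\sqrt{1-S}\,u+\sqrt\Delta\,u'$. This inner product is $\sqrt{1-Q}+o(1)$ in probability. The inner product with the orthogonal direction in the same plane is $o(1)$, since the choice of $a$ does not use that direction. Therefore
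$$\langle u,b_a\rangle=\sqrt{1-S}+o(1),\qquad\langle u',b_a\rangle=\sqrt\Delta+o(1).$$

Condition on a typical $u$, and keep all indices that satisfy the first relation. Let $b_a'$ be their normalized projections onto $u^\perp$. By the second relation, this family has squared Gaussian width at least $N\Delta/S-o(N)$.

Thicken $S^{-1/2}K_a$ radially by one unit. The resulting set has Gaussian measure at least $\exp(-d\varphi(S)/2-o(d))$. Also
$$\Delta-\delta S\varphi(S)=\delta^{3/2}-O(\delta^2)>0 .$$
Lemma 4 therefore gives an index with $\operatorname{dist}(\sqrt S\,Gb_a',K_a)=o(\sqrt N)$, where $G$ is a Gaussian map from $u^\perp$ to $\mathbb R^d$.

Take $R=(GG^T)^{-1/2}G$. The singular value bounds give $\|\sqrt N(GG^T)^{-1/2}-I\|\le\frac32\sqrt\delta$, so this index survives. Its projection onto $\ker R$ has squared norm $1-\delta+O(\delta^{3/2})$. Given $R$, the set of survivors is fixed and $u$ is uniform on the unit sphere of $\ker R$. Hence, with probability $1-o(1)$,
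$$\rho'^2\ge\frac{1-S}{1-\delta}-O(\delta^{3/2}),$$
which is (6).

*Regularizing the target.* Return to the data of the lemma, and define $\epsilon$ by $e^{-2\epsilon}=Q/Q^*$. Fix a small $\theta>0$ and then a large integer $J$. Split the coordinates into $J$ groups of size $d=q/J$. Rounding these sizes affects only the $o(1)$ terms.

We may replace $K$ by a rotated copy in which half of its measure has all group norms equal to $(1+o(1))\sqrt d$. Normalizing the groups gives a set $K^{(J)}\subset(\sqrt d\,S^{d-1})^J$ of product measure at least $\sigma(K)/2$. All its points are within $o(\sqrt q)$ of $K$.

If a function $f$ with values in $[0,1]$ has mean $\alpha$, then $\int_{\alpha/2}^1\mathbf P(f\ge t)\,dt\ge\alpha/2$. So some $t$ satisfies
$$t\,\mathbf P(f\ge t)\ge\frac{\alpha}{2\log(2/\alpha)} .$$
Apply this to fiber measures, from the last group to the first. We obtain nonempty sets $K^{(j)}$ on the first $j$ groups and numbers $t_j\le1$ with $\prod_jt_j\ge\sigma(K)e^{-o(q)}$. The fiber of $K^{(j)}$ over each point of $K^{(j-1)}$ has measure at least $t_j$.

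Call group $j$ *skipped* if $t_j^{2/d}<Q^{1/\theta}$. At most $\theta J$ groups are skipped. Put
$$h_j=\max(t_j^{2/d},Q^{1/\theta}),\qquad Q_j=e^{-\epsilon}(h_{j+1}\cdots h_J)^{1/(J-j)} .$$
Then $Q_0\ge Q$, and every $Q_j$ lies in $[e^{-\epsilon}Q^{1/\theta},e^{-\epsilon}]$.

*Iteration.* After $j$ groups of rows, we maintain a family of survivors from $A$, each labeled by a point of $K^{(j)}$. Their normalized projections onto the unrevealed subspace satisfy $\rho^2\ge1-Q_j$.

While $j<(1-\theta)J$, apply (6) with $\delta=1/(J-j)$. The target of a survivor is the fiber over its label, or the whole sphere if the group is skipped. Extend the label by a target point that witnesses survival, or by any point of the fiber if the group is skipped. The invariant persists for large $J$, because
$$Q_{j+1}=Q_j\Big(\frac{e^\epsilon Q_j}{h_{j+1}}\Big)^{\delta/(1-\delta)}\ge Q_j+\frac{\delta Q_j}{1-\delta}\Big(\log\frac{Q_j}{h_{j+1}}+\epsilon\Big).$$

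Take a final survivor $a$, and extend its label to a point of $K^{(J)}$. Each step multiplies the mean square of the unrevealed coordinates of $O_1a$ by $1+O(\delta^{3/2})$. This mean square therefore stays at $1+O_\theta(J^{-1/2})$. It follows that each processed, unskipped group of $O_1a$ is within $O_\theta(\sqrt{d/J})$ of its label. On the other groups, both vectors have squared norm $O(\theta q)$.

Thus $\operatorname{dist}(O_1A,K)^2\le(O(\theta)+O_\theta(1/J))q$ with probability $1-o(1)$. The distance never exceeds $2\sqrt q$. Let $q\to\infty$, then $J\to\infty$, then $\theta\to0$. ∎

### Subsection 4.3 (Rotating All Blocks Independently)

*Proof of Theorem 6.* Let $N=\lceil Q'^{-q/2}\rceil$. For each block, draw $N$ independent standard Gaussian vectors, and let $\mathcal R_j$ be their radial projections onto $\sqrt q\,S^{q-1}$. We first treat these random codes, and then replace them one at a time.

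*Truncation.* For a set $S$ of blocks, let $\iota_S=\log(d\nu_S/d\gamma_S)$ be the log density ratio of the marginals on $S$. By (5) and (2), uniformly in $S$,
$$\mathbf E_\nu\iota_S=-\frac12\log\det\Sigma_{SS}+\frac12\sum_{j\in S}\big(\operatorname{tr}\Sigma_{jj}+|c_j|^2-q\big)\le|S|\log N+o(n).$$
Under $\nu$, the variable $\iota_S$ is a quadratic polynomial in a standard Gaussian vector. Its quadratic part has operator norm at most one, and its linear part has norm $O(\sqrt n)$. It therefore exceeds its mean by $nq^{-1/3}$ with probability at most $\exp(-\Omega(pq^{1/3}))$. This allows a union bound over all $2^p$ sets $S$. Also, by (2),
$$\sum_j\mathbf E_\nu(|x_j|-\sqrt q)^2\le\sum_j\mathbf E_\nu\big||x_j|^2-q\big|=o(n).$$
So there are $e_n=o(n)$ and $K'\subset K$, with $\nu(K')\ge1/4$, such that on $K'$
$$\iota_S\le|S|\log N+e_n\ \text{ for all }S,\qquad\sum_j(|x_j|-\sqrt q)^2\le e_n .$$
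Let $\bar K$ be the closure of the blockwise radial projection of $K'$. Its points are within $\sqrt{e_n}$ of $K$.

*Random codes.* Let $Y$ be the average of $\mathbf 1_{K'}\,d\nu/d\gamma$ over the $N^p$ tuples of Gaussian vectors. Then $\mathbf EY\ge1/4$.

A fraction at most $N^{-|S|}$ of the pairs of tuples share exactly the blocks in $S$. Integrate out the unshared blocks. Each such pair then contributes at most
$$\mathbf E_{\gamma_S}\big[e^{2\iota_S};\ \iota_S\le|S|\log N+e_n\big]\le N^{|S|}e^{e_n}.$$
Hence $\mathbf EY^2\le2^pe^{e_n}$, and $\mathbf P(Y>0)\ge e^{-o(n)}$.

The distance from $\prod_j\mathcal R_j$ to $\bar K$ vanishes when $Y>0$. It is a $1$-Lipschitz function of the $pN$ independent spherical points. Concentration now gives
$$\mathbf E\operatorname{dist}\Big(\prod_j\mathcal R_j,\bar K\Big)^2=o(n). \tag{7}$$

*Replacement.* Condition on the codes in all blocks except $j$. The squared distance from the product to $\bar K$ is the minimum, over the $j$th code, of a $4\sqrt q$-Lipschitz function $\psi$ on $\sqrt q\,S^{q-1}$. Fix $Q^*\in(Q,Q')$, and choose $t$ with
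$$\sigma(\psi<t)\le(Q^*)^{q/2}\le\sigma(\psi\le t).$$
Lemma 5 gives $\mathbf E\min_{O_jA_j}\psi\le t+o(q)$. The code $\mathcal R_j$ meets $\{\psi<t\}$ with probability at most $N(Q^*)^{q/2}=o(1)$, and $\psi$ has oscillation $O(q)$. Thus $\mathbf E\min_{\mathcal R_j}\psi\ge t-o(q)$.

Replacing $\mathcal R_j$ by $O_jA_j$ therefore raises the expectation in (7) by at most $o(q)$, uniformly in $j$. The $p$ replacements cost $o(n)$ in total. ∎

### Subsection 5.1 (Hessians With Outlying Eigenvalues)

*Proof of Lemma 7.* Let $B=\tilde H^{-1}$. Since $\|\log H\|\le p^{1/3}$, Lemma 3 lets us condition on an $F$ with $\tau_j(\log B)\ge-1$ for all $j$. Define the dual theta series
$$\Theta(t)=\sum_{k\in\mathbb Z^n}\exp(-4\pi^2t\|Ok\|_B^2).$$

*One term.* Fix $k=(k_1,\dots,k_p)$, and put $x=Ok$. Multiply its nonzero blocks by independent copies of a variable $\xi\ge0$ with $q\xi^2\sim\chi_q^2$. The result $g$ is Gaussian with covariance $E=\operatorname{diag}(|k_j|^2I_q/q)$.

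Each multiplier is within $\kappa^{-1/2}$ of one with probability at least $1/(C\sqrt\kappa)$. When all of them are, $\|g\|_B\le2\|x\|_B$. If $k$ has $\ell$ nonzero blocks, then
$$\mathbf Ee^{-4t\|x\|_B^2}\le(C\sqrt\kappa)^\ell\,\mathbf Ee^{-t\|g\|_B^2}=(C\sqrt\kappa)^\ell\det(I+2tEB)^{-1/2}.$$
Expand the determinant in principal minors, apply (5), and use the convexity of $s\mapsto\log(1+e^s)$ within each block:
$$\det(I+2tEB)\ge\prod_i\big(1+2tE_{ii}e^{(\log B)_{ii}}\big)\ge\prod_j\Big(1+\frac{2t|k_j|^2}{eq}\Big)^q .$$

*Summation.* We have $4\pi^2\|x\|_B^2\ge4\|x\|_B^2+|k|^2/\kappa$ and
$$\Big(1+\frac{2t|k_j|^2}{eq}\Big)^{-q/2}=\mathbf Ee^{-t\xi^2|k_j|^2/e}.$$
With $\vartheta(a)=\sum_{i\in\mathbb Z}e^{-ai^2}$ and $a=t(\xi^2/e+1/\kappa)$, it follows that
$$\mathbf E\Theta(t)\le\big(1+C\sqrt\kappa\,\mathbf E[\vartheta(a)^q-1]\big)^p .$$

Let $t\ge1$. If $a\ge t^{3/4}$, then $\vartheta(a)^q\le e^y$, where $y=Cqe^{-t^{3/4}}$. Otherwise $\vartheta(a)\le C(t^{3/4}/a)^{1/2}$. The density of $\xi^2$ at $s$ is at most $C^qs^{q/2-1}$, so
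$$\mathbf E(\xi^2+1/\kappa)^{-q/2}\le C^q(1+\log\kappa).$$
The second case, including the factor $C\sqrt\kappa$, thus contributes at most $(C/t)^{q/8}$. This is at most $t^{-2}$ once $t\ge t_0$, for an absolute constant $t_0$ that we take to be a power of two. Therefore
$$p^{-1}\log\mathbf E\Theta(t)\le y+\log(1+C\sqrt\kappa\,y+t^{-2}).$$
If $t^{3/4}\le2q^{1/3}$, the last logarithm is at most $2q^{1/3}\le8qt^{-3/2}$. For larger $t$ it is at most $e^{-t^{3/4}/2}+t^{-2}$. Hence $\log\mathbf E\Theta(t)\le Cnt^{-3/2}$ for all $t\ge t_0$.

Apply Markov's inequality to $\Theta-1\ge0$. With $\alpha=Cnt^{-3/2}$ and $s=nt^{-5/4}$,
$$\mathbf P(\log\Theta(t)>\alpha+s)\le\frac{e^\alpha-1}{e^{\alpha+s}-1}\le\min(e^{-s},\alpha/s).$$
Sum over powers of two, using the first bound for $t\le\sqrt n$ and the second for larger $t$. With probability $1-o(1)$,
$$\log\Theta(t)\le Cnt^{-5/4}\quad\text{for all powers of two }t\ge t_0 . \tag{8}$$

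*Heat flow.* Give $\mathbb R^n/\mathbb Z^n$ the flat metric $V^THV$. Let $f_t$ solve $\partial_tf=\frac12\Delta f$, starting from any probability measure. Put
$$\mathcal H(t)=\int f_t\log f_t,\qquad\mathcal I(t)=\int\frac{|\nabla f_t|^2}{f_t},\qquad R(t)^2=\int d_V^2f_t .$$
By Jensen's inequality and Parseval's identity, $0\le\mathcal H(t)\le\log\int f_t^2\le\log\Theta(t)$. Also $\mathcal H'=-\mathcal I/2$. Since $d_V$ is $1$-Lipschitz, integration by parts gives $R'\le\sqrt{\mathcal I}/2$. So, for $t'>t$,
$$R(t')-R(t)\le\sqrt{(t'-t)\mathcal H(t)} .$$
Sum over dyadic intervals and use (8). For every power of two $t_1\ge t_0$,
$$\bar d_V=R(\infty)\le R(t_1)+Ct_1^{-1/8}\sqrt n .$$

Starting from the point mass at zero gives $R(t_0)\le\sqrt{t_0n}$, which proves the first assertion. For the second, start from the uniform measure on $\{d_V\le r\}$. Then $\mathcal H(0)\le\eta n$, so $R(t_1)\le r+\sqrt{t_1\eta n}$. Take $t_1$ within a factor of two of $\eta^{-1/2}$. ∎

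### Subsection 3.1 (Optimality Over All Rounding Methods)

*Proof of Theorem 1.* Normalize $\det H=1$. The rounding error of a uniform input has density at most one, and hence nonnegative differential entropy. The Gaussian maximum-entropy bound gives $\bar d_V^{\,2}\ge n/(2\pi e)$. The rest of (a) follows from Lemma 7 and (4). By (4), part (b) reduces to showing $\bar d_V^{\,2}\le(1+o(1))n/12$.

Fix $\epsilon\in(0,1)$ and a large $M$. Obtain $H'$ by clipping the eigenvalues of $H$ to $[1/M,M]$. The values $|\log\lambda_i|$ that exceed $\log M$ sum to at most $\Lambda n/\log M$. We may thus assume $(\det H')^{1/n}\le1+\epsilon$. Put
$$\Sigma_0=\frac{1+\epsilon}{12}(\det H')^{1/n}H'^{-1},\qquad R^2=M+1 .$$

*Block codes.* Let $w_j$ be uniform on $[0,1]^q$, and let $g\sim\mathcal N(0,(R^2-\frac1{12})I_q)$ be independent of it. The point of $\mathbb Z^q-w_j$ nearest to $g$ is $g+e$, where $e$ is uniform on $[-\frac12,\frac12]^q$ and independent of $g$. In probability, its norm is $(R+o(1))\sqrt q$, and its squared cosine with $g$ is $1-1/(12R^2)+o(1)$.

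Let $A_j$ consist of the points of $\mathbb Z^q-w_j$ in this shell, projected radially onto $\sqrt q\,S^{q-1}$. Then $|A_j|\le(CR)^q$. For all but an $o(1)$ fraction of the $w_j$,
$$\rho(A_j)^2\ge1-Q,\qquad Q=\frac{1+\epsilon/2}{12R^2}.$$
For uniform $w\in[0,1]^n$, only $o(p)$ blocks are exceptional, in probability. Replacing them by a fixed good block moves $w$ by $o(\sqrt n)$.

*The clipped Hessian.* Take $\Sigma=\tilde\Sigma_0/R^2\preceq I$, and choose any $c$ with $|c_j|^2=q-\operatorname{tr}\Sigma_{jj}$. By Lemma 3, with probability $1-o(1)$, all blocks satisfy
$$\tau_j(\log\Sigma)=\log\frac{1+\epsilon}{12R^2}+o(1).$$
So (2) holds for a fixed $Q'>Q$. Apply Theorem 6 to $K=\{x:\|x-c\|^2_{\Sigma^{-1}}\le n\}$, and scale by $R$. With probability $1-o(1)$, some $z\in\mathbb Z^n$ satisfies
$$\|V(z-w-RO^Tc)\|_{H'}^2\le r^2:=(1+\epsilon)^3n/12 .$$
Given $V$, the point $w+RO^Tc$ is uniform modulo $\mathbb Z^n$. Thus, with probability $1-o(1)$ over $V$, at least half of the torus is within distance $r$ of zero in the metric $V^TH'V$.

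*Restoring the outliers.* There are $k\le\Lambda n/\log^2M$ eigenvalues above $M$. On their span, the ellipsoid $\{\|x\|_{H'}\le r\}$ projects into the Euclidean ball of radius $\sqrt n$. By the volume bound for nets, this ball is covered by at most
$$3^k\prod_{\lambda_i>M}(\lambda_i/\epsilon)^{1/2}\le\tfrac12e^{\eta n}$$
translates of $\{\|x\|_H^2\le\epsilon n\}$, where $\eta\to0$ as $M\to\infty$. On the orthogonal complement, $H\preceq H'$. Hence the same number of translates of $\{\|x\|_H^2\le r^2+\epsilon n\}$ cover $\{\|x\|_{H'}\le r\}$.

It follows that $\{d_V^2\le r^2+\epsilon n\}$ has volume at least $e^{-\eta n}$. Lemma 7 gives
$$\bar d_V\le\sqrt{r^2+\epsilon n}+C\eta^{1/16}\sqrt n .$$
Take $M$ large and then $\epsilon$ small. ∎

### Subsection 5.2 (A Bound for $b$-Bit Grids)

*Proof of Theorem 8.* It suffices to treat one row $w$, written as a column, with $|w|^2=n$ and $\|H\|=1$. If $Hw=0$, use scale zero. Otherwise, fix $\zeta\in(0,1/2)$, and put $T_1=\min(T,1/\zeta)$ and $T'=(1-\zeta)T_1$.

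*The target distribution.* The function $f(t)=n^{-1}\log\det(I+tH)$ is concave, and $tf'(t)\ge f(t)/(1+t)$. So $f(T')\le(1-\zeta^2/2)\log(1/\varepsilon_b)$. Set
$$\Sigma=e^{-\zeta^2/4}(I+T'H)^{-1},\qquad \bar w=T'H(I+T'H)^{-1}w,\qquad s^2=\frac{|\bar w|^2}{n-\operatorname{tr}\Sigma},\qquad c=\frac{\bar w}s .$$
Since $\varepsilon_b<1/e$, we have $\tau(\log\Sigma)\ge\log\varepsilon_b+\zeta^2/4$. Also $|c|^2+\operatorname{tr}\Sigma=n$, $s=O_\zeta(1)$, and $T'\operatorname{tr}(H\Sigma)\le n-\operatorname{tr}\Sigma$. For $x\sim\mathcal N(c,\Sigma)$,
$$\mathbf E\|sx-w\|_H^2\le\|\bar w-w\|_H^2+\frac{|\bar w|^2}{T'}=w^TH(I+T'H)^{-1}w=:\ell .$$
By concentration, $K=\{x:\|sx-w\|_H\le\sqrt\ell+Cs\}$ has probability at least $1/2$.

*Block codes.* Round a standard Gaussian vector in $\mathbb R^q$ to the optimally scaled grid. At the optimal scale, the error is uncorrelated with the output, so the squared cosine between input and output tends to $1-\varepsilon_b$. The selected point of $\mathcal G_b^q$ has norm $(R_b+o(1))\sqrt q$ for a constant $R_b$. Let every $A_j$ be the radial projection of this shell of $\mathcal G_b^q$. Then $\rho(A_j)^2\ge1-\varepsilon_b-o(1)$.

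*Balance.* Write $V=V'(F\otimes I)O$, and reshape $V'^Tc$ as a $p\times q$ matrix $Y$. By (3), each row of $Y$ has expected fourth power of its norm $O(n^2/p^2)$. Given their norms, the rows have independent uniform directions. Hence
$$\mathbf E\|YY^T\|_F^2\le Cn^2/p+n^2/q=o(n^2).$$
The $j$th block of $(F\otimes I)^TV'^Tc$ has squared norm $f_j^TYY^Tf_j$. By (3), its expected absolute deviation from $|c|^2/p$ is $o(q)$.

Apply Lemma 3 to $V'^T\Sigma V'$ and to its logarithm. With probability $1-o(1)$, both conditions in (2) then hold in the basis $V'(F\otimes I)$, for constants $\varepsilon_b<Q<Q'<e^{\zeta^2/4}\varepsilon_b$.

*Conclusion.* On this event, Theorem 6 gives $z\in\mathcal G_b^n$ with $\mathbf E\operatorname{dist}(Vz/R_b,K)^2=o(n)$. Use the row scale $s/R_b$. Off this event use scale zero, which has loss at most $n$. The expected loss is at most $\ell+o(n)$. Finally,
$$\ell\le\frac{w^TH(I+TH)^{-1}w+\zeta n}{1-\zeta}.$$
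Let $\zeta\to0$ and sum over the rows. ∎
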